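\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\cX}{\mathscr{X}}
\newcommand{\cH}{\mathscr{H}}
\newcommand{\cK}{\mathscr{K}}
\newcommand{\cL}{\mathscr{L}^2}
\newcommand{\lmin}{\breve{\lambda}}
\newcommand{\lmax}{\hat{\lambda}}
\newcommand{\Ex}{\mathbb{E}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Sample error of regularized trigonometric regression\\
with unbounded sampling: a proof without operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized trigonometric regression is an inexpensive substitute for kernel
methods, and its use in control calls for finite-sample guarantees.
Scampicchio, Arcari and Zeilinger stated a bound on its sample error that only
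requires noise of finite variance. This paper proves that bound, with the same
hypotheses and constant, by expanding one square in the Fourier coefficients.
The argument uses no reproducing property, operator or matrix inverse, and it
never solves for the estimator. It therefore covers all functions whose
empirical cost does not exceed that of the data-free solution. For the
estimator itself, we then halve the bound and show that the resulting
numerical constant is optimal.
\end{abstract}

\section{INTRODUCTION}
Models built from finitely many sines and cosines are attractive when a
function has to be learned in real time, because their size does not grow with
the data-set. In statistical learning \cite{CS02}, their accuracy is studied
by separating a deterministic \textit{approximation error} from a random
\textit{sample error}, which is the distance between the estimate $f_z$ and
its data-free limit $f_{\cH}$. The main result of Scampicchio, Arcari and
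Zeilinger \cite[Theorem 1]{SAZ23} is an explicit bound on the latter, valid
for all sample sizes and regularization parameters under a second-moment
condition on the outputs.

The argument given there follows the operator approach of Smale and Zhou
\cite{SZ07}: both functions are computed in closed form in a Reproducing
Kernel Hilbert Space (RKHS), and their difference is expressed through the
inverse of a random operator. Bounds in expectation for unbounded outputs are
obtained with RKHS tools in, e.g., \cite{LGZ17,DP21}. An elementary analysis
of ridge regression is given in \cite{MR22}, but it concerns the excess risk
of a well-specified model. A different tradition bounds the distance between
two minimizers by convexity alone; see \cite{Zhang01},
\cite[Chapter 5]{SC08} and, closest to the present work, the proof of
\cite[Theorem 7]{FSSSSW19}. We borrow this classical device.

Our first contribution is a short, self-contained proof of
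\cite[Theorem 1]{SAZ23}. It rests on the observation that the RKHS structure
can be ignored. In the Fourier coefficients the error norm is Euclidean and
the feature vector has constant length, so that a comparison of the costs of
$f_z$ and $f_{\cH}$ already returns the required constant. The proof also
avoids a step of \cite{SAZ23} that does not hold as written. Our second
contribution is an example that identifies the best numerical constant in a
bound of this form.

\section{PROBLEM SET-UP}\label{sec:setup}
The setting is that of \cite{SAZ23}. Let $(x,y)$ have law $\rho$ on
$\cX\times\mathbb{R}$, with $x$ uniform on $\cX=[-X/2,X/2]$, and let the data
$\{(x_t,y_t)\}_{t=1}^N$ be independent copies of $(x,y)$. We write
$\|f\|_{\cL}^2=\Ex[f(x)^2]$, denote the Euclidean norm by $|\cdot|$, and call
$f_\rho(x)=\Ex[y\,|\,x]$ the regression function.

\begin{assumption}\label{as:bounds}
There are finite constants $B_f$ and $B_\sigma$ with
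$\|f_\rho\|_{\cL}\le B_f$ and $\Ex[(y-f_\rho(x))^2]\le B_\sigma^2$.
\hfill$\square$
\end{assumption}

Set $B=\sqrt{B_f^2+B_\sigma^2}$. Since $y-f_\rho(x)$ has zero mean given $x$,
every square-integrable $f$ satisfies
\begin{equation}\label{eq:risk}
\Ex[(y-f(x))^2]=\|f-f_\rho\|_{\cL}^2+\Ex[(y-f_\rho(x))^2].
\end{equation}
The choice $f=0$ shows that $\Ex[y^2]\le B^2$.

Given distinct positive integers $q_1,\dots,q_{E/2}$, let
$\phi(x)\in\mathbb{R}^E$ have entries
\begin{align*}
\varphi_j(x)&=\sqrt2\,\sin(2\pi q_jx/X),\\
\varphi_{j+E/2}(x)&=\sqrt2\,\cos(2\pi q_jx/X),\qquad j=1,\dots,E/2.
\end{align*}
Orthonormality and $\sin^2+\cos^2=1$ give, for all $\alpha\in\mathbb{R}^E$
and $x\in\cX$,
\begin{equation}\label{eq:trig}
\|\phi^\top\alpha\|_{\cL}=|\alpha|,\qquad |\phi(x)|^2=E.
\end{equation}
Let $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_E)$ collect positive
weights, the smallest being $\lmin$ and the largest $\lmax$. The hypothesis
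space is $\cH=\{\phi^\top\alpha:\alpha\in\mathbb{R}^E\}$, with
$\|\phi^\top\alpha\|_{\cH}^2=\alpha^\top\Sigma^{-1}\alpha$. Its kernel
$\cK(x_a,x_b)=\phi(x_a)^\top\Sigma\,\phi(x_b)$ enters our theorem only through
the constant
\begin{equation}\label{eq:CK}
C_{\cK}^2=\sup_{x_a,x_b\in\cX}\cK(x_a,x_b).
\end{equation}
For $\gamma>0$, the empirical cost is
\begin{equation*}
J_N(f)=\frac1N\sum_{t=1}^N(y_t-f(x_t))^2+\gamma\|f\|_{\cH}^2,
\end{equation*}
and the two functions to be compared are
\begin{align}
f_z&=\arg\min_{f\in\cH}J_N(f),\label{eq:fz}\\
f_{\cH}&=\arg\min_{f\in\cH}\|f-f_\rho\|_{\cL}^2+\gamma\|f\|_{\cH}^2.
\label{eq:fH}
\end{align}
Both exist and are unique, as the objectives are strictly convex quadratics
in $\alpha$.

\section{SAMPLE ERROR}\label{sec:sample}
We now state the main result, whose proof is in Appendix~A. For $f=f_z$, the
second line of \eqref{eq:main} is exactly the bound of
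\cite[Theorem 1]{SAZ23}.

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:bounds}, let $N\ge1$, $\gamma>0$ and
$\delta\in(0,1)$. With probability at least $1-\delta$, all $f\in\cH$ with
$J_N(f)\le J_N(f_{\cH})$, and in particular $f=f_z$, satisfy
\begin{equation}\label{eq:main}
\begin{aligned}
\|f-f_{\cH}\|_{\cL}
&\le\frac{2\lmax B}{\gamma}\sqrt{\frac{E}{N\delta}}\\
&\le\frac{C_{\cK}^3}{\gamma}
\sqrt{\frac{B_f^2+B_\sigma^2}{\lmin N\delta}}.
\end{aligned}
\end{equation}
\hfill$\square$
\end{theorem}

\begin{remark}
The theorem also applies to a minimizer of $J_N$ over any subset of $\cH$ that
contains $f_{\cH}$, convex or not. Such an estimator has in general no closed
form. Moreover, the proof only needs the samples to be pairwise independent.
\end{remark}

\section{OPTIMAL CONSTANT}\label{sec:optimal}
Theorem~\ref{th:main} does not exploit the fact that $f_z$ is the exact
minimizer. Doing so removes the factor $2$, and no further numerical factor
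can be gained. This complement, which Theorem~\ref{th:main} does not depend
on, is proven in Appendix~B.

\begin{proposition}\label{pr:sharp}
(a) Under the hypotheses of Theorem~\ref{th:main}, with probability at least
$1-\delta$,
\begin{equation}\label{eq:sharp}
\|f_z-f_{\cH}\|_{\cL}\le\frac{\lmax B}{\gamma}\sqrt{\frac{E}{N\delta}}.
\end{equation}
(b) Fix $N$, the frequencies, equal weights $\lambda_i=\lambda$, and $c<1$.
There exist $\gamma$, $\delta$ and a law $\rho$ satisfying
Assumption~\ref{as:bounds} with $B=1$ such that, with probability greater than
$\delta$, the sample error exceeds $c$ times the right-hand side of
\eqref{eq:sharp}. \hfill$\square$
\end{proposition}

For equal weights one has $C_{\cK}^2=E\lambda$, so \eqref{eq:sharp} is $E$
times smaller than the bound of \cite{SAZ23}. In the experiments of
\cite[Section VI-A]{SAZ23}, this factor is $20$.

\section{DISCUSSION}\label{sec:discussion}
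We first compare the proof with the original one and with the shortest
alternative we know in the kernel literature. We then specify what is taken
from convex optimization, and comment on the evaluation of $C_{\cK}$.

\subsection{Comparison with the proof in \cite{SAZ23}}
Let $\mathcal{S}f=[f(x_1)\ \cdots\ f(x_N)]^\top$ be the sampling operator on
$\cH$, and let $Z$ be the average of the random functions
$(y_t-f_{\cH}(x_t))\cK(x_t,\cdot)$, minus its mean. The proof in \cite{SAZ23}
starts from the identity of \cite{SZ07}
\begin{equation}\label{eq:resolvent}
f_z-f_{\cH}=\big(\mathcal{S}^\top\mathcal{S}/N+\gamma I\big)^{-1}Z.
\end{equation}
It bounds the inverse in the supremum norm, passing through the norms of $\cH$
and $\cL$ and the inverse square root of the integral operator of $\cK$. It
then applies Chebyshev's inequality at each point, and infers that
\begin{equation*}
\mathbb{P}(\|Z\|_\infty>\epsilon)\le
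\epsilon^{-2}\sup_{\bar x\in\cX}\mathrm{var}\,Z(\bar x).
\end{equation*}
This inference is not valid. Take $N=1$, $\lambda_i=1/E$, and let $y$ be a
fair random sign independent of $x$. Then $Z=y_1\cK(x_1,\cdot)$ has supremum
norm $1$ and variance $1/E$ at every point, so the inequality fails for
$E^{-1/2}<\epsilon<1$. Our proof involves no supremum of a random function,
and it shows that the theorem is nevertheless true.

\subsection{Comparison with the RKHS argument in \cite{SZ07,DP21}}
A correct proof can be assembled from known results. Identity
\eqref{eq:resolvent} gives $\|f_z-f_{\cH}\|_{\cH}\le\|Z\|_{\cH}/\gamma$
\cite{SZ07}, the second moment of the right-hand side is computed in
\cite[Theorem 5.6]{DP21}, and one returns to $\cL$ by means of
$\|f\|_{\cL}^2\le\lmax\|f\|_{\cH}^2$.

This route needs the reproducing property, the sampling and integral
operators, the closed forms of \eqref{eq:fz} and \eqref{eq:fH}, identity
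\eqref{eq:resolvent}, a bound on the inverse, and a change of norm. Appendix~A
replaces all of these with the scalar identity \eqref{eq:square}. The steps
that remain common to both are the variance of a sample mean, Markov's
inequality, and the comparison of $f_{\cH}$ with the zero function, which we
take from \cite{SZ07,SAZ23}.

The longer route has its own merits. It applies to every bounded kernel, and
it gives \eqref{eq:sharp} with $\lmax\sqrt E$ replaced by
$C_{\cK}\lmax^{1/2}$, which is the same for equal weights and never larger.
Thus Proposition~\ref{pr:sharp}(a) can also be deduced from
\cite{SZ07,DP21}.

\subsection{Comparison with the convexity argument in \cite{FSSSSW19}}
It is standard that a comparison of costs, together with strong convexity,
bounds the error of an empirical minimizer by the empirical gradient at the
population minimizer. This is how the proof of \cite[Theorem 7]{FSSSSW19}
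proceeds, with a bound on the variance of the gradient among the hypotheses.
We claim no novelty for this principle. What we add is that it suffices for
\cite[Theorem 1]{SAZ23} when applied to the Fourier coefficients: the variance
bound follows from \eqref{eq:trig}, and the factor $2$ lost in the comparison
is absorbed by $2\lmax\le C_{\cK}^2$.

\subsection{On the evaluation of $C_{\cK}$}
Equation (6) of \cite{SAZ23} defines $C_{\cK}$ as in \eqref{eq:CK}, and also
states that $C_{\cK}^2\le S$, where
$S=\sum_{j=1}^{E/2}\max\{\lambda_j,\lambda_{j+E/2}\}$. A factor $2$ is missing
from this estimate, since equal weights give $C_{\cK}^2=2S$. Still, for
$E\ge4$ the bound on $f_z$ remains true with $\sqrt S$ in place of $C_{\cK}$.
Indeed, $S\ge\lmax+(E/2-1)\lmin$, so that
\begin{align*}
S^3&\ge\lmax^3+3(E/2-1)\lmax^2\lmin\\
&\ge(3E/2-2)\lmax^2\lmin\ \ge\ E\lmax^2\lmin,
\end{align*}
and \eqref{eq:sharp} applies. For $E=2$ and equal weights, the substitution
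would give $1/\sqrt2$ times the right-hand side of \eqref{eq:sharp}, which
Proposition~\ref{pr:sharp}(b) rules out.

\section{CONCLUSIONS}
We derived the sample error bound of \cite{SAZ23} from one quadratic identity,
averaged once over $\rho$ and once over the data. The bound thereby extends to
all functions whose empirical cost is at most that of $f_{\cH}$. For the exact
minimizer we also determined the optimal numerical constant. As the dependence
on $\gamma$ is unchanged, the smaller constant can be used directly in the
bias-variance trade-off of \cite[Section V]{SAZ23}. The optimality is of the
worst-case kind: it is approached for heavy-tailed noise and large $\gamma$,
and it does not exclude better bounds in other regimes.

\onecolumn
\section*{APPENDIX}
Appendices A and B prove the statements of Sections~\ref{sec:sample}
and~\ref{sec:optimal}. They use no result from the references.

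\subsection*{A. Proof of Theorem~\ref{th:main}}
Let $\Gamma=\gamma\Sigma^{-1}$, and let
$\ell(\alpha)=(y-\phi(x)^\top\alpha)^2+\alpha^\top\Gamma\alpha$ be the cost of
one sample. Write $f_{\cH}=\phi^\top a$, $r=y-f_{\cH}(x)$ and
$s=r\phi(x)-\Gamma a$. For every $d\in\mathbb{R}^E$,
\begin{equation}\label{eq:square}
\ell(a+d)-\ell(a)=-2s^\top d+d^\top\Gamma d+(\phi(x)^\top d)^2.
\end{equation}

\textit{Average over $\rho$.} By \eqref{eq:risk} and \eqref{eq:fH}, $a$
minimizes $\Ex[\ell(\cdot)]$. Hence the linear term of \eqref{eq:square}
vanishes in expectation, i.e., $\Ex[s]=0$, and
$\Ex[r^2]\le\Ex[\ell(a)]\le\Ex[\ell(0)]\le B^2$. Thus $s$ is $r\phi(x)$ minus
its mean, and by \eqref{eq:trig} its average $\bar s$ over the $N$ independent
samples satisfies
\begin{equation*}
\Ex[|\bar s|^2]=\frac{\Ex[|s|^2]}{N}
\le\frac{\Ex[r^2|\phi(x)|^2]}{N}\le\frac{EB^2}{N}.
\end{equation*}
By Markov's inequality, $|\bar s|\le B\sqrt{E/(N\delta)}$ with probability at
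least $1-\delta$.

\textit{Average over the data.} If $f=\phi^\top(a+d)$ has
$J_N(f)\le J_N(f_{\cH})$, the sample average of \eqref{eq:square} is
nonpositive. Dropping its last term, we get
\begin{equation*}
(\gamma/\lmax)\,|d|^2\le d^\top\Gamma d\le2\bar s^\top d\le2|\bar s|\,|d|.
\end{equation*}
So $\|f-f_{\cH}\|_{\cL}=|d|\le2\lmax|\bar s|/\gamma$, which gives the first
inequality in \eqref{eq:main}.

For the second, note that $C_{\cK}^2\ge\sum_i\lambda_i\varphi_i(x)^2$ for all
$x\in\cX$. Each $\varphi_i^2$ attains the value $2$, and
$\sum_i\varphi_i^2=E$. Therefore $C_{\cK}^2\ge2\lmax$ and
$C_{\cK}^2\ge E\lmin$, whence $2\lmax\sqrt E\le C_{\cK}^3/\lmin^{1/2}$.
\hfill$\blacksquare$

\subsection*{B. Proof of Proposition~\ref{pr:sharp}}
We keep the notation of Appendix~A and write $f_z=\phi^\top(a+d)$.

(a) By \eqref{eq:square}, for all $\tau\in\mathbb{R}$,
\begin{equation*}
J_N\big(\phi^\top(a+\tau d)\big)-J_N(f_{\cH})
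=-2\tau\,\bar s^\top d+\tau^2A,
\qquad
A=d^\top\Gamma d+\frac1N\sum_{t=1}^N(\phi(x_t)^\top d)^2.
\end{equation*}
The minimum is attained at $\tau=1$, so $A=\bar s^\top d$. It follows that
$(\gamma/\lmax)|d|^2\le A\le|\bar s|\,|d|$, and the bound on $|\bar s|$ from
Appendix~A gives \eqref{eq:sharp}.

(b) Let $p\in(0,1)$. Take $y$ independent of $x$, equal to each of
$\pm p^{-1/2}$ with probability $p/2$, and to $0$ otherwise. Then
$f_\rho=f_{\cH}=0$, $s=y\phi(x)$, and Assumption~\ref{as:bounds} holds with
$B_f=0$ and $B_\sigma=1$. Set $\delta=Np(1-p)^N$. The event that exactly one
output is nonzero has probability $Np(1-p)^{N-1}>\delta$; in particular,
$\delta\in(0,1)$. On this event,
\begin{equation*}
|\bar s|=\frac1N\sqrt{\frac Ep}=(1-p)^{N/2}\sqrt{\frac{E}{N\delta}}.
\end{equation*}
The sample average of \eqref{eq:square} has zero gradient at $d$, that is,
\begin{equation*}
\bar s=\frac\gamma\lambda\,d
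+\frac1N\sum_{t=1}^N\phi(x_t)\,\phi(x_t)^\top d.
\end{equation*}
By \eqref{eq:trig}, this implies $|\bar s|\le(\gamma/\lambda+E)|d|$. On the
same event we therefore have
\begin{equation*}
\|f_z-f_{\cH}\|_{\cL}=|d|\ \ge\
\frac{\gamma\,(1-p)^{N/2}}{\gamma+E\lambda}\cdot
\frac\lambda\gamma\sqrt{\frac{E}{N\delta}}.
\end{equation*}
The second factor is the right-hand side of \eqref{eq:sharp}, and the first
exceeds $c$ for small $p$ and large $\gamma$. \hfill$\blacksquare$

\end{document}
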